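# Shrinking your Data without Losing your Privacy: Sharper Guarantees for Mismatched Priors and Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user can hide a private attribute by randomizing her public data with a mapping that minimizes leakage under a distortion budget. Salamatian et al. bounded the effect of designing this mapping from a mismatched prior, and from a quantized alphabet. We strengthen both guarantees. First, we remove the logarithmic dependence on the mismatch when the budget has slack and no private value is too rare, with a sharp leading constant. Second, we show that their quantization can be arbitrarily worse than the true optimum, and we replace it by a reduction that loses no privacy. For $m$ private values and $k$ outputs, we solve the program on $\tilde O(mk/\delta^2)$ sampled symbols and lift the solution in time linear in the alphabet size. The resulting leakage is at most the optimum of the unreduced program, so perfect privacy stays perfect. The extra distortion is an $O(\delta)$ fraction of the largest distortion. Third, we prove that this many symbols are necessary for our guarantee, up to logarithmic factors.

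## I. Introduction

A viewer who gives her ratings to a recommender may also be giving away her political views. She can defend herself by randomizing the ratings, provided they stay accurate enough to be useful. Calmon and Fawaz [2] cast this task as a convex program: minimize the mutual information between the private data and the release, subject to a distortion budget $\Delta$. Salamatian et al. [1] identified two obstacles to using this program and proved a theorem about each.

The first obstacle is that the prior is only estimated. Theorem 1 of [1] shows that an error $\varepsilon$ in total variation changes the leakage by $O(\varepsilon\log(1/\varepsilon))$ on fixed alphabets. Later continuity bounds improve the constants [3], but no bound valid for all mappings can remove the logarithm. Our first contribution uses the optimality of the designed mapping to obtain a bound that is linear in $\varepsilon$ and independent of the size of the public alphabet.

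The second obstacle is the size of the program. Theorem 2 of [1], presented there as the main claim, clusters the data around $k$ centers at radius $r$ and solves a program with $k^2$ variables. The resulting mapping has distortion at most $\Delta+r$, and its leakage equals the value of the *quantized* program. That value is not compared with the optimum of the original program, and it can be much worse. On a four-point example, perfect privacy costs distortion at most $3r/2$ before clustering and almost $1/2$ afterwards.

Our second and main contribution closes this gap. For $m$ private values and distortions bounded by $d_{\max}$, a program with $\tilde O(mk^2/\delta^2)$ variables yields distortion at most $\Delta+r+3\delta d_{\max}$ and leakage at most the optimum of the *original* program. The leakage bound has no error term and needs no assumption on the prior. Our third contribution consists of lower bounds for both results.

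Section II sets up the problem. Sections III and IV treat mismatched priors and large alphabets, and Section V gives the lower bounds. Section VI reviews related work and Section VII concludes.

## II. Problem Statement

### A. Notations

Alphabets are finite, logarithms are natural unless indicated, and $h$ is the binary entropy. We write $x_+=\max(x,0)$ and use $|\cdot|$ for the Euclidean norm of a vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. Running times count real arithmetic operations.

### B. Threat Model

The private data $A\in\mathcal A$ and public data $B\in\mathcal B$ have joint law $p$, called the prior. The user releases $Y\in\mathcal Y$, drawn from a mapping $W(y|b)$. The leakage and distortion are
$$J(p,W)=I(A;Y),\qquad D(p,W)=\mathbb E\,d(B,Y),$$
where $d:\mathcal B\times\mathcal Y\to[0,d_{\max}]$ is arbitrary.

Let $p$ and $q$ be priors with $p_A=q_A$. Let $P$ and $P'$ be the laws of $(A,Y)$ under $(p,W)$ and $(q,W')$. We say that $W'$ **$\delta$-simulates** $W$ if, for some $0\le\gamma\le\min(\delta,1)$ and some distribution $\nu$ on $\mathcal Y$,
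$$P'=(1-\gamma)P+\gamma\,p_A\otimes\nu,\qquad D(q,W')\le D(p,W)+\delta d_{\max}.\tag{1}$$

To the adversary, the new release is then exactly the old one, replaced with probability $\gamma$ by independent noise. Hence $J(q,W')\le J(p,W)$. The same holds for every leakage measure that cannot increase under post-processing, including the average and worst-case cost gains of [2].

### C. Privacy-Accuracy Framework

The program of [1], [2] is
$$L_p(\Delta)=\min\{J(p,W):D(p,W)\le\Delta\}.\tag{2}$$
It is convex, and it is feasible when $\Delta\ge\Delta_0(p):=\mathbb E\min_y d(B,y)$. When $\Delta>\Delta_0(p)$, Slater's condition gives a multiplier $\lambda\ge0$ such that every solution minimizes $J+\lambda D$ and satisfies $\lambda(D-\Delta)=0$. Comparing with a mapping of distortion $\Delta_0(p)$ gives
$$\lambda\le H(A)/(\Delta-\Delta_0(p)).\tag{3}$$

## III. Privacy under a Mismatched Prior

Suppose the designer solves (2) with an estimate $q$ in place of $p$. Mutual information is steep only where some posterior probability is close to zero. We show that an optimal mapping avoids such posteriors.

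**Theorem 1.** *Let $W$ solve (2) for $q$, with $\Delta>\Delta_0(q)$ and multiplier $\lambda$. Suppose $q_A(a)\ge\alpha>0$ for all $a$. Then for every prior $p$, with $\varepsilon=\frac12\|p-q\|_1$,*
$$|J(p,W)-J(q,W)|\le\Big(\frac{\lambda d_{\max}}{\alpha}+2\log\frac e\alpha\Big)\varepsilon,\qquad D(p,W)\le\Delta+\varepsilon d_{\max}.$$

The proof needs a local continuity estimate.

**Lemma 1.** *Let $P,Q$ be laws of $(A,Y)$ at total variation distance at most $\varepsilon$. Suppose $Q(a|y)\ge e^{-M}$ for all $a$ and all $y$ with $Q(y)>0$. Then*
$$-(M+1)\varepsilon\le H_P(A|Y)-H_Q(A|Y)\le M\varepsilon.$$

*Proof.* Take $Q(\cdot|y)$ uniform when $Q(y)=0$, and put $f(a,y)=-\log Q(a|y)\in[0,M]$. Gibbs' inequality gives $H_P(A|Y)\le\mathbb E_Pf\le\mathbb E_Qf+M\varepsilon$, which is the upper bound.

For $x\in\mathbb R_+^{\mathcal A}$, let $\Phi(x)=\sum_a x_a\log(\|x\|_1/x_a)$. This function is homogeneous and nondecreasing in each coordinate, and $H_P(A|Y)=\sum_y\Phi(P(\cdot,y))$. Put $S=\min(P,Q)$ and $S(y)=\sum_aS(a,y)$. Then
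$$\begin{aligned}\Phi(P(\cdot,y))\ge\Phi(S(\cdot,y))&\ge\sum_aS(a,y)\log\frac{S(y)}{Q(a,y)}\\&\ge\sum_aS(a,y)f(a,y)-\big(Q(y)-S(y)\big),\end{aligned}$$
where the last step uses $\log x\le x-1$. Sum over $y$ and use that $Q-S$ has mass at most $\varepsilon$. ∎

**Proof of Theorem 1.** Let $Q$ be the law of $(A,Y)$ under $(q,W)$, and fix $y$ with $Q(y)>0$. Consider the mapping that outputs $y$ with probability $t$ and otherwise follows $W$. Its conditional entropy is
$$H_t=(1-t)\Big[\Phi\Big(Q(\cdot,y)+\frac t{1-t}q_A\Big)+\sum_{y'\ne y}\Phi(Q(\cdot,y'))\Big].$$
Since $W$ minimizes $J+\lambda D$, we have $H_t-H_0\le\lambda t d_{\max}$. Taking the right derivative at $t=0$, which a priori may be $+\infty$, gives
$$\sum_aq_A(a)\log\frac1{Q(a|y)}-H_0\le\lambda d_{\max}.$$
Since $H_0\le H(q_A)$, it follows that
$$\sum_a\Big[q_A(a)\log\frac{q_A(a)}{Q(a|y)}-q_A(a)+Q(a|y)\Big]\le\lambda d_{\max}.$$
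Each bracket is nonnegative, so each is at most $\lambda d_{\max}$. Therefore
$$-\log Q(a|y)\le M:=\lambda d_{\max}/\alpha+\log(e/\alpha).$$

Applying $W$ does not increase total variation. Use Lemma 1 for $H(A|Y)$ with this $M$, and for $H(A)$ with a constant $Y$ and $M_0=\log(1/\alpha)$. In either direction, $H(A)-H(A|Y)$ changes by at most $(M+M_0+1)\varepsilon$, as claimed. The distortion bound holds because $0\le d\le d_{\max}$. ∎

The theorem also yields a comparison with the true optimum.

**Corollary 1.** *Suppose every symbol has an output of zero distortion, $\Delta>0$, and $p_A,q_A\ge\alpha$. Put $\Lambda=d_{\max}\log|\mathcal A|/(\alpha\Delta)+2\log(e/\alpha)$. If $W$ is optimal for $q$ at budget $\Delta+\varepsilon d_{\max}$, then*
$$J(p,W)\le L_p(\Delta)+2\Lambda\varepsilon,\qquad D(p,W)\le\Delta+2\varepsilon d_{\max}.$$

*Proof.* Theorem 1 with $p$ and $q$ exchanged, together with (3), gives $L_q(\Delta+\varepsilon d_{\max})\le L_p(\Delta)+\Lambda\varepsilon$. Now apply Theorem 1 to $W$. ∎

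The slack in the budget is necessary. If $A=B$ is a fair bit, the identity is optimal at Hamming budget zero, and flipping $A$ with probability $\varepsilon$ changes its leakage by $h(\varepsilon)$.

## IV. Privacy for Large Data

Merging nearby symbols averages their posteriors on $A$. But a good mapping relies on the differences between those posteriors to balance its outputs. We therefore keep a weighted sample of the symbols with their posteriors intact, solve (2) on the sample, and lift the solution to the whole alphabet.

Assume $p_B(b)>0$ for all $b$. Let $m\le|\mathcal A|$ be the rank of the matrix $p(a,b)$, and let $k=|\mathcal Y|\ge2$. The sampling probabilities come from a known change of basis.

**Lemma 2 (Lewis [5]; Cohen and Peng [6]).** *In $O(|\mathcal B||\mathcal A|^2\log\log|\mathcal B|)$ operations one can find weights $w_b>0$ and vectors $v_b\in\mathbb R^m$ with the following properties. The $m$ coordinate functions of $b\mapsto v_b$ form a basis of the row space of $p$, and $z_b=v_b/w_b$ satisfies*
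$$|z_b|\le1,\qquad\sum_bv_bz_b^{\mathsf T}=I,\qquad\bar w:=\sum_bw_b\le4m.\tag{4}$$

To obtain this form, start from any basis, with columns $x_b$. The Lewis weights solve $\omega_b^2=x_b^{\mathsf T}(\sum_{b'}x_{b'}x_{b'}^{\mathsf T}/\omega_{b'})^{-1}x_b$ and sum to $m$. The iteration of [6] finds $w$ with $2\omega\le w\le4\omega$. In a basis where $\sum_bv_bv_b^{\mathsf T}/w_b=I$, we then have $|v_b|\le2\omega_b\le w_b$. We write $\bar v=\sum_bv_b$.

> **Algorithm 1: Sampled privacy-preserving mapping.**
>
> **Input:** prior $p$, distortion $d$, budget $\Delta$, accuracy $\delta\in(0,1]$.
>
> 1. Compute $v_b$ and $w_b$ as in Lemma 2.
> 2. Draw $b_1,\dots,b_N$ independently with probabilities $w_b/\bar w$. Set $t_b=\frac{\bar w}{Nw_b}\#\{j:b_j=b\}$.
> 3. With $\eta=\delta/18$, solve a linear program for weights $t'_b$ such that $|t'_b-t_b|\le4\eta t_b$ and $\sum_bt'_bv_b=\bar v$. Set $q(a,b)=t'_b\,p(a,b)$.
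> 4. Solve (2) for $q$ at budget $\Delta+\delta d_{\max}$, obtaining $U$.
> 5. Lift $U$ to a mapping $W$ on $\mathcal B$ by (9) and (11) below.
>
> **Output:** mapping $W$.

Steps 1–3 do not use the distortion measure, the budget or the leakage measure. Step 4 has at most $Nk$ variables. The next theorem is our main result.

**Theorem 2.** *Let $N=\lceil Cmk\,\delta^{-2}\log^3(mk/\delta)\rceil$, with $C$ a large absolute constant. For every $p$ and $d$, with probability at least $9/10$, Steps 1–3 produce a prior $q$ with $q_A=p_A$ such that:*

*(a) Every mapping under $p$ is $\delta$-simulated by a mapping under $q$, and conversely.*

*(b) Step 5 turns any mapping $U$ under $q$ into a mapping under $p$ that $2\delta$-simulates it. The expected number of operations is $O(|\mathcal B|mk)+k^2\,\mathrm{poly}(m,\log k,1/\delta)$.*

*(c) For every $\Delta\ge\Delta_0(p)$, the output of Algorithm 1 satisfies*
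$$J(p,W)\le J(q,U)\le L_p(\Delta),\qquad D(p,W)\le\Delta+3\delta d_{\max}.$$

For the proof, scale so that $d_{\max}=1$. For $\theta\in\mathbb R^m$, put $\|\theta\|_v=\sum_b|\langle\theta,v_b\rangle|$. By (4), $\theta=\sum_b\langle\theta,v_b\rangle z_b$, so $|\theta|\le\|\theta\|_v$. The marginal $p_B$ lies in the row space and has $\ell_1$ norm one, so $p_B(b)\le w_b$. Thus
$$e_{by}:=p_B(b)\big(1-d(b,y)\big)\in[0,w_b].$$

Let $\mathcal F$ be the class of functions
$$f(b)=\max_y\big(\langle\theta_y,v_b\rangle+\lambda e_{by}\big)_+$$
with $\|\theta_y\|_v\le1$ for all $y$, $\lambda\in[0,1]$, and $\sum_bf(b)\le1$. It contains $0$ and the functions $(\pm\langle\theta,v_b\rangle)_+$ for $\|\theta\|_v\le1$.

**Lemma 3.** *With probability at least $9/10$,*
$$X:=\sup_{f\in\mathcal F}\Big|\sum_b(t_b-1)f(b)\Big|\le\eta.$$

*Proof.* Associate with $f$ the vector $g\in[0,2]^N$ given by $g_j=f(b_j)/w_{b_j}$. Let $\mathcal G$ be the set of these vectors, and put $S=1+X$. Every $g\in\mathcal G$ satisfies
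$$\sum_jg_j\le NS/\bar w.\tag{5}$$
Symmetrization with independent random signs $\sigma_j$ gives
$$\mathbb EX\le\frac{2\bar w}N\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_j\sigma_jg_j\Big|.\tag{6}$$

The matrix $\Sigma=\frac{\bar w}N\sum_jz_{b_j}z_{b_j}^{\mathsf T}$ has mean $I$, and its summands have norm at most $\bar w/N$. By the matrix Chernoff bound [7], the event $\Sigma\succeq I/2$ fails with probability at most $me^{-N/(8\bar w)}$. Its failure contributes at most $Cm^2e^{-N/(32m)}$ to (6). Fix a sample for which it holds.

We first approximate a single $\theta$ with $\|\theta\|_v\le1$. Let $s\in(0,2]$ and $n=\lceil4S/s\rceil$. We have
$$\theta=\sum_j\frac{\bar w}N\langle\theta,z_{b_j}\rangle\,\Sigma^{-1}z_{b_j}.$$
By (5), applied to $(\pm\langle\theta,v_b\rangle)_+$, the coefficients have absolute sum at most $2S$. So $\theta$ lies in the convex hull of the $2N+1$ points $0,\pm2S\Sigma^{-1}z_{b_j}$, each of norm at most $4S$. An average of $n$ independent draws from this convex combination has mean squared error at most $16S^2/n$. Hence some such average leaves a residual $\zeta$ with $|\zeta|^2\le16S^2/n$.

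While some $j$ has $|\langle\zeta,z_{b_j}\rangle|>s$, subtract $\pm sz_{b_j}$ from $\zeta$, with the matching sign. Each step lowers $|\zeta|^2$ by at least $s^2$, so there are at most $16S^2/(ns^2)\le n$ steps. Consequently, one of at most $(2N+1)^{2n}$ fixed vectors $\tilde\theta$ satisfies
$$\max_j|\langle\theta-\tilde\theta,z_{b_j}\rangle|\le s.$$

Approximate each $\theta_y$ in this way, and approximate $\lambda$ to within $s$. This splits $\mathcal G$ into at most $\exp(CkS\log N/s)$ classes of $\ell_\infty$ diameter at most $4s$. For $s>2$, one class suffices. By (5), two vectors in the same class satisfy
$$|g-g'|^2\le4s\sum_j(g_j+g_j')\le8sNS/\bar w.$$
The Euclidean covering numbers $\mathcal N(x)$ of $\mathcal G$ therefore obey
$$\log\mathcal N(x)\le\frac{CkS^2N\log N}{\bar w\,x^2}.$$

Dudley's truncated entropy bound [8, Ch. 5] states that, for $x_0>0$,
$$\mathbb E_\sigma\sup_g\Big|\sum_j\sigma_jg_j\Big|\le C\Big(x_0\sqrt N+\int_{x_0}^{2\sqrt N}\sqrt{\log\mathcal N(x)}\,dx\Big).$$
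Take $x_0=N^{-1/2}$ and substitute in (6). Since $\bar w\le4m$ and $N\ge mk$,
$$\mathbb EX\le C(1+\mathbb EX)\sqrt{\frac{mk\log^3N}N}+Cm^2e^{-N/(32m)}.$$
The variable $X$ is bounded, so our choice of $N$ gives $\mathbb EX\le\eta/10$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Assume $X\le\eta$. We proceed in five steps.

*1) Step 3 is feasible.* Applying Lemma 3 to positive and negative parts gives, for all $\theta$,
$$\Big|\sum_b(1-t_b)\langle\theta,v_b\rangle\Big|\le2\eta\|\theta\|_v,\qquad\sum_bt_b|\langle\theta,v_b\rangle|\ge(1-2\eta)\|\theta\|_v.$$
The first quantity is thus at most $4\eta\sum_bt_b|\langle\theta,v_b\rangle|$. This is the support function of the compact convex set $\{\sum_bs_bv_b:|s_b|\le4\eta t_b\}$, which must therefore contain $\sum_b(1-t_b)v_b$. So $t'$ exists, and it is nonnegative.

For each $a$, the entry $p(a,b)$ is a linear function of $v_b$. Hence $q_A=p_A$, and $q$ is a probability distribution. Moreover, for $f\in\mathcal F$,
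$$\Big|\sum_b(t'_b-1)f(b)\Big|\le\eta+4\eta(1+\eta)\le\kappa:=\delta/3.\tag{7}$$

*2) Comparing support functions.* For arbitrary $\theta=(\theta_y)_y$ and $\lambda\ge0$, define
$$F(b)=\max_y\big(\langle\theta_y,v_b\rangle+\lambda e_{by}\big),\qquad\mu=\min_y\langle\theta_y,\bar v\rangle,$$
$$G=\sum_bF(b)-\mu,\qquad G'=\sum_bt'_bF(b)-\mu.$$
Since $\sum_bt'_bv_b=\bar v$, subtracting a common vector from all $\theta_y$ changes neither $G$ nor $G'$. We may thus assume that an index attaining $\mu$ has $\theta_y=0$.

Then $\mu=0$, and every $y$ satisfies $\langle\theta_y,\bar v\rangle\ge0$ and $F(b)\ge(\langle\theta_y,v_b\rangle)_+$. It follows that
$$\|\theta_y\|_v=2\sum_b(\langle\theta_y,v_b\rangle)_+-\langle\theta_y,\bar v\rangle\le2G.$$
So either $F=0$ or $F/(2G+\lambda)\in\mathcal F$. By (7), $|G-G'|\le\kappa(2G+\lambda)$. Put $\gamma=2\kappa$. As $G,G'\ge0$, we obtain
$$G'\ge(1-\gamma)G-\kappa\lambda,\qquad G\ge(1-\gamma)G'-\kappa\lambda.\tag{8}$$

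*3) Proof of (a).* A mapping $W$ under $p$ has moments $M_y=\sum_bW(y|b)v_b$ and utility $u=\sum_{b,y}W(y|b)e_{by}=1-D(p,W)$. Under $q$, the same formulas carry the weights $t'_b$. In both cases the law of $(A,Y)$ is the same linear function of the moments.

Let $Z'$ be the set of pairs $(M',u')$ for which some mapping under $q$ has moments $M'$ and utility at least $u'$. This set is closed and convex. Its support function at $(\theta,\lambda)$ is $G'+\mu$ for $\lambda\ge0$, and is infinite otherwise.

We claim that $Z'$ meets the compact convex set
$$\Big\{\Big(\big((1-\gamma)M_y+\gamma\nu(y)\bar v\big)_y,\ (1-\gamma)u-\kappa\Big):\nu\text{ a distribution on }\mathcal Y\Big\}.$$
Otherwise, strict separation would give $\theta$ and $\lambda\ge0$ with
$$\begin{aligned}G'+\mu&<(1-\gamma)\Big(\sum_y\langle\theta_y,M_y\rangle+\lambda u\Big)+\gamma\mu-\kappa\lambda\\&\le(1-\gamma)G+\mu-\kappa\lambda,\end{aligned}$$
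contradicting (8). A point of the intersection gives (1), because the utility drops by at most $\gamma+\kappa=\delta$. The converse follows in the same way from the second inequality in (8).

*4) An approximate lift.* Let $U$ have moments $M'$ under $q$, and put $T=(1-\gamma)M'$. By 3), there are a mapping $W^*$ under $p$ and a distribution $\nu$ such that
$$\sum_bW^*(y|b)v_b-\gamma\nu(y)\bar v=T_y,\qquad D^*:=D(p,W^*)\le D(q,U)+\delta.$$
To absorb the unknown $\nu$, add a dummy symbol $0$ with $v_0=-\gamma\bar v$, $w_0=\bar w$, $z_0=v_0/w_0$ and $e_{0y}=0$. The enlarged alphabet $\mathcal B^+$ has total weight $2\bar w$, and $|z_0|\le1$. Setting $W^*(\cdot|0)=\nu$ makes the moments of $W^*$ on $\mathcal B^+$ exactly $T$.

Let $R=2/\delta$, $\tau=\delta/(4\bar w\log k)$ and $\Theta=\{\theta:\max_y|\theta_y|\le R\}$. Define
$$W_\theta(y|b)=\frac1{Z_b(\theta)}\exp\frac{\langle\theta_y,v_b\rangle+e_{by}}{\tau w_b},\tag{9}$$
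where $Z_b(\theta)$ normalizes, and let
$$\Psi(\theta)=\sum_{b\in\mathcal B^+}\tau w_b\log Z_b(\theta)-\langle\theta,T\rangle.$$
The function $\Psi$ is convex. Its gradient $E$ is the moment error,
$$E_y=\sum_{b\in\mathcal B^+}W_\theta(y|b)v_b-T_y,\qquad\sum_yE_y=0.$$
Put $\rho=\sum_y|E_y|$ and $\Gamma=\max_{\theta'\in\Theta}\langle E,\theta-\theta'\rangle=\langle E,\theta\rangle+R\rho$.

Under (9), the mean of $\langle\theta_y,v_b\rangle+e_{by}$ is within $\tau w_b\log k$ of its maximum over $y$. Summing over $b$ and comparing with $W^*$ gives $D(p,W_\theta)\le D^*+\langle E,\theta\rangle+\delta/2$. Hence any $\theta$ with $\Gamma\le\delta/2$ satisfies
$$D(p,W_\theta)+R\rho\le D^*+\delta\le2,\qquad\text{and so}\quad\rho\le\delta.\tag{10}$$

We next find such a $\theta$. The second derivative of $\Psi$ in a direction $\xi$ is
$$\sum_{b\in\mathcal B^+}\frac{w_b}\tau\operatorname{Var}_{y\sim W_\theta(\cdot|b)}\langle\xi_y,z_b\rangle\le\frac{2\bar w}\tau\max_y|\xi_y|^2.$$
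Move $\theta\in\Theta$ a fraction $s=\delta\tau/(16\bar wR^2)$ of the way to the maximizer defining $\Gamma$. This lowers $\Psi$ by at least $s\Gamma-4\bar wR^2s^2/\tau=s(\Gamma-\delta/4)$. Thus $\Gamma\le\delta/2$ whenever $\Psi(\theta)\le\min_\Theta\Psi+s\delta/4$.

If $b$ is drawn with probability $w_b/(2\bar w)$, then $(2\bar wW_\theta(y|b)z_b-T_y)_y$ is an unbiased gradient estimate of norm at most $4\bar w$. The set $\Theta$ has Euclidean radius $R\sqrt k$. So $n$ steps of projected stochastic gradient descent with averaging have expected error at most $4\bar wR\sqrt{k/n}$ [9].

With $n=k\,\mathrm{poly}(m,\log k,1/\delta)$ steps, each costing $O(mk)$, the required accuracy is reached with probability at least $1/2$. One pass over $\mathcal B$, costing $O(|\mathcal B|mk)$, computes $E$ and tests whether $\Gamma\le\delta/2$. We repeat until the test succeeds.

*5) An exact correction.* For $b\in\mathcal B$, set
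$$W(y|b)=\frac{W_\theta(y|b)+|E_y|-\langle E_y,z_b\rangle}{1+\rho}.\tag{11}$$
The added terms are nonnegative because $|z_b|\le1$. They sum over $y$ to $\rho$ because $\sum_yE_y=0$. So $W$ is a mapping.

By (4), $\sum_{b\in\mathcal B}\langle E_y,z_b\rangle v_b=E_y$. The moment error therefore cancels:
$$\sum_{b\in\mathcal B}W(y|b)v_b=\frac{1-\gamma}{1+\rho}M'_y+\frac{\gamma W_\theta(y|0)+|E_y|}{1+\rho}\,\bar v.$$
This is the identity in (1), with noise probability $(\gamma+\rho)/(1+\rho)\le2\delta$. By (10),
$$D(p,W)\le D(p,W_\theta)+\rho\le D^*+\delta\le D(q,U)+2\delta.$$
This proves (b). Finally, (a) gives $L_q(\Delta+\delta)\le L_p(\Delta)$, and (c) follows from (b). ∎

We can now return to the setting of Theorem 2 of [1].

**Corollary 2.** *Let $d$ be a metric on $\mathcal B$, and let every symbol lie within distance $r$ of one of $k$ centers. Run Algorithm 1 with the centers as outputs and with budget $\Delta+r$. With probability at least $9/10$, the distortion is at most $\Delta+r+3\delta d_{\max}$ and the leakage is at most both:*

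- *the optimum at budget $\Delta$ of the full program with $|\mathcal B|^2$ variables;*
- *the leakage of the quantized mapping of [1] at budget $\Delta$.*

*Proof.* Take an optimal mapping for the full program and move its output to the nearest center. This adds at most $r$ to the distortion and does not increase leakage. The mapping of [1] also outputs centers and has distortion at most $\Delta+r$. Both are therefore competitors in Theorem 2(c). ∎

The term $r$ now comes only from restricting the outputs. Reducing the inputs costs $3\delta d_{\max}$, whatever the dimension of the data.

## V. Hard Instances

### A. The mismatch constant is sharp

**Proposition 1.** *For every $\alpha\in(0,1/2]$ and $\lambda\ge1$, the coefficient of $\varepsilon$ in the leakage bound of Theorem 1 cannot be smaller than $\lambda d_{\max}/\alpha$. This holds already for binary alphabets and Hamming distortion.*

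*Proof.* Let $q(B=1)=t\in(0,1/5)$, $q(A=1|B=1)=0$ and $q(A=1|B=0)=\pi:=\alpha/(1-t)$. Choose $\beta<\pi$ with binary divergence $\mathrm{KL}(\pi\|\beta)=\lambda$. Then $\lambda\le\pi\log(\pi/\beta)$, so $\beta\le\pi/e<\alpha$.

Let $W$ keep $B=1$, and flip $B=0$ with the probability that makes $Q(A=1|Y=1)=\beta$, where $Q$ is the resulting law of $(A,Y)$. Then $Q(A=1|Y=0)=\pi$.

By Gibbs' inequality, every mapping has leakage at least the mean, under that mapping, of $\log(Q(A|Y)/q_A(A))$. Equality holds for $W$. So $W$ minimizes $J+\lambda D$ if each $b$ uses only outputs minimizing
$$\chi(b,y)=\sum_aq(a|b)\log Q(a|y)+\lambda d(b,y).$$
This condition holds, since $\pi<1-1/e$ and
$$\chi(0,1)-\chi(0,0)=\lambda-\mathrm{KL}(\pi\|\beta)=0,\qquad\chi(1,0)-\chi(1,1)\ge\lambda+\log(1-\pi)\ge0.$$
Thus $W$ solves (2) at its own positive distortion, with multiplier $\lambda$.

Now move mass $\varepsilon$ from $(A,B)=(0,1)$ to $(1,1)$. At $\varepsilon=0$, the derivative of the leakage has absolute value
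$$\log\frac\alpha\beta+\log\frac{1-\beta}{1-\alpha}\ge\frac{(1-t)\lambda}\alpha+\log(1-t).$$
Let $t\to0$. ∎

### B. Clustering can lose almost all utility

**Proposition 2.** *For $0<r<1/2$, there is a prior on four real points, with $d(b,y)=|b-y|$, for which perfect privacy costs distortion at most $3r/2$. After clustering into two clusters of radius $r$, it costs at least $(1-r)/2$.*

*Proof.* Let $A$ be a fair bit, and let the bit $V$ equal $A$ with probability $1/2+r$ for either value of $A$. Put $B=V+rA$, so that $B$ determines both $V$ and $A$. Release $V$, but flip it with probability $r/(1/2+r)$ when $V=A$. The release is a fair bit given $A$, and the distortion is at most $r/2+r$.

The clusters $\{0,r\}$ and $\{1,1+r\}$ reveal only $V$. The matrix $p_{V|A}$ is invertible, so any perfectly private release computed from $V$ is independent of $V$. Its distortion is at least $\mathbb E|V-Y|-r/2\ge(1-r)/2$. ∎

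### C. The sample size is nearly optimal

**Theorem 3.** *Let $\delta\le1/400$, $m\ge4\log_2(1/\delta)$ and $k\ge2$. There are a prior $p$ with $|\mathcal A|\le m$ and a distortion measure with $k$ outputs such that every prior $q(a,b)=q(b)p(a|b)$ satisfying Theorem 2(a) is supported on at least*
$$\frac{c\,mk}{\delta^2\log^5(1/\delta)}$$
*symbols.*

*Proof.* Let $s\ge1$ be the largest integer with $256s^22^{s/2}\delta\le1$. Then $s\le2\log_2(1/\delta)$ and $2^s\ge c\delta^{-2}s^{-4}$. Let $B=(j,l,x)$ be uniform on
$$\{1,\dots,\lfloor k/2\rfloor\}\times\{1,\dots,\lfloor m/(2s)\rfloor\}\times\{0,1\}^s.$$
Let $A=(l,i,x_i)$, where $i$ is an independent uniform coordinate. The symbol $(j,l,x)$ has distortion $0$ to two outputs $(j,0)$ and $(j,1)$, and distortion $1$ to all others.

For a score $\phi:\mathcal A\times\mathcal Y\to[-1/2,1/2]$, consider $\max_W\mathbb E[\phi(A,Y)-d(B,Y)]$. By (1), its values under $p$ and $q$ differ by at most $2\delta$. The maximum is attained using only outputs of zero distortion.

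For each block $(j,l)$, choose $\xi\in\{0,1\}^s$ and $n\in\{-1,\dots,s\}$. For $a=(l,i,x_i)$, set
$$\phi(a,(j,0))=0,\qquad\phi(a,(j,1))=\frac{s\xi_ix_i-n}{4s}.$$
Let $\psi$ be the restriction of $q_B-p_B$ to the block. The block contributes $K(\xi,n)/(4s)$ to the difference of the two values, where
$$K(\xi,n)=\sum_x\psi(x)(\langle\xi,x\rangle-n)_+.$$
The choices for different blocks are independent, and $n=s$ contributes zero. Treating positive and negative contributions separately gives
$$\sum_{\text{blocks}}\max_{\xi,n}|K(\xi,n)|\le16s\delta.\tag{12}$$

For integers $u$, we have $\mathbf 1\{u=n\}=(u-n+1)_+-2(u-n)_++(u-n-1)_+$. Hence each Walsh coefficient $\sum_x\psi(x)(-1)^{\langle\xi,x\rangle}$ has absolute value at most $4(s+1)\max|K|\le8s\max|K|$. If $q$ omits $o$ symbols of the block, Parseval's identity gives
$$8s\max|K|\ge|\psi|\ge\frac{\sqrt o}{|\mathcal B|}\ge\frac{o\,2^{-s/2}}{|\mathcal B|}.$$
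By (12), the omitted fraction of $\mathcal B$ is at most $128s^22^{s/2}\delta\le1/2$. The claim follows because $|\mathcal B|\ge c\,mk2^s/s$. ∎

A fixed quantizer cannot replace the sample. Take a single block with $s=\lfloor m/2\rfloor$, and suppose every mapping $Y=x_i$ can be $\delta$-simulated from the quantizer's output. By (1), each bit $x_i$ can then be predicted from that output with error at most $\delta/2$. Fano's inequality forces at least $\exp(s(\log2-h(\delta/2)))$ cells, which is exponential in $m$.

## VI. Related Work

### A. Privacy

The framework is due to Calmon and Fawaz [2], and the closest results are the two theorems of [1]. The equivocation bound of Alhejji and Smith [3] improves the mismatch estimate to $2h(\varepsilon)+2\varepsilon\log(|\mathcal A|-1)$ for $\varepsilon\le1-1/|\mathcal A|$. It holds for all mappings, and remains preferable when $\log(1/\varepsilon)$ is small compared with $\lambda d_{\max}/\alpha$. Diaz et al. [4] prove Lipschitz bounds for several other leakage measures, and note that Shannon mutual information appears to fall outside their method. Theorem 1 supplies such a bound for optimal mappings. Controlling posteriors by the slope of the tradeoff curve is a familiar idea in rate-distortion theory.

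Sparse privacy mappings [10] address scalability by iterating over the full input alphabet. In fair classification, Xian and Zhao [11] solve a linear program on a sample and extend its solution through the dual variables, meeting the constraints up to sampling error. To our knowledge, Theorem 2 is the first reduction of (2) to polynomially many symbols, independent of $|\mathcal B|$, that serves all budgets and loses no privacy.

### B. Quantization and Sampling

Kartowsky and Tal [12] find the optimal rate at which quantization preserves mutual information, with an additive error. Coresets for fair clustering [13] preserve assignment costs when each point has known group memberships, whereas our symbols have arbitrary posteriors.

For two outputs and no distortion, Lemma 3 is the approximation of zonoids studied by Bourgain, Lindenstrauss and Milman [14] and Talagrand [15]. Our proof follows their strategy of a change of density followed by random selection. The covering step uses Maurey's empirical method and a perceptron argument, as in [16]. Related sparsifiers exist for sums of norms [17] and, under a balance assumption, for hinge-type losses [18]. Our maxima are one-sided, and the free noise distribution in (1) is what removes the need for symmetry or balance.

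Step 3 is a form of survey calibration [19]. The smoothed dual in (9) comes from stochastic optimal transport [20]. The correction (11) plays the role of the rounding step of Altschuler, Weed and Rigollet [21], but it must correct all the conditional laws with one mapping that does not see $A$. The use of Fourier analysis on small cubes in Theorem 3 is inspired by [22].

## VII. Conclusion

When the budget has slack and no private value is too rare, the leakage of an optimal mapping changes at most linearly with the error in the prior. For any prior, the design problem with $k$ outputs can be reduced to $\tilde O(mk/\delta^2)$ symbols without any loss of privacy. Our lower bound applies to reweighted samples that simulate all mappings, so it does not exclude smaller reductions tailored to one budget and one leakage measure. The logarithmic gap between Theorems 2 and 3 remains open, and we have not evaluated the algorithm experimentally.
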